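# Venn–Abers Refitting and Query-Private Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies differentially private binary prediction when the test objects are confidential and may be chosen by an adversary. For a general class of VC dimension $d$, the best published method needs about $d\sqrt T$ training observations to serve $T$ test objects. We show that about $d^4\log^8T$ suffice for every stream that does not react to the predictions, with privacy holding against all adversaries. This answers a question of Yan for such streams. For streams that do react, we reduce $\sqrt T$ to $T^{1/4}$ up to logarithms. We deduce everlasting predictors that remain accurate when only a fraction $\gamma$ of the test objects are genuine, at a cost of $\operatorname{polylog}(1/\gamma)$ in the first case and about $\gamma^{-1/3}$ in the second. This answers a question of Stemmer. The method has analogues of the two refits and the selector of Venn–Abers prediction.

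## 1 Introduction

Private predictors were introduced by Dwork and Feldman [5]; we define them in Section 2. They keep their hypothesis secret and release only its values at the test objects. This makes privacy attainable for every class of finite VC dimension $d$, whereas even thresholds on the line cannot be learned privately if the hypothesis is published [1]. A noisy vote serves $T$ test objects using about $d\sqrt T$ training observations [2, 5]. The known improvements for general classes make the predictor remember past test objects, which puts these objects at risk. Naor, Nissim, Stemmer, and Yan [15] therefore require privacy for the test objects too, and achieve it for an unending stream of IID test objects (see also [14], where they are public).

Less is known when the test objects are adversarial. Yan [21] shows that $\tilde O(d^{3.5}\log^{3.5}T)$ observations suffice for any stream fixed in advance, but protects only the training sequence. Open Question 3 of [21] asks whether the stream can also be protected while keeping a polylogarithmic dependence on $T$. Stemmer [18] protects an unending stream in which only a fraction $\gamma$ of the objects are genuine. His bound for error rate $\alpha$ is $\tilde O(d^2/(\alpha^2\gamma\epsilon^2))$, and he asks for a general construction that is linear in $1/\alpha$ or grows more slowly than $1/\gamma$. Better bounds are available for rectangles and decision stumps [18] and for classes of finite Littlestone dimension [13, 17], but to our knowledge not for general classes.

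Theorem 1 in Section 2 answers Yan's question positively in the setting of his theorem for general classes. It also improves on $\sqrt T$ for adaptive streams. Theorem 2 in Section 5 obtains $\gamma^{-1/3}$ in place of $1/\gamma$ against Stemmer's adversary. It meets both of Stemmer's goals, with only $\operatorname{polylog}(1/\gamma)$, against an adversary that does not see the predictions.

The construction, given in Section 3, resembles the Venn–Abers predictors of Vovk and Petej [20]. These add the test object to the training data and refit twice, with opposite postulated labels. One of the two fits has the desired property, although the selector identifying it depends on information not yet available. We do something similar for a block of test objects at once. Our desired property is progress rather than calibration: one of the two fits shrinks the set of nearby labellings of the whole stream, including its future. A fair coin serves as the selector. Since the difference between the fits is spread over a block, no individual object has to be exposed.

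Several ingredients are borrowed. Voting over disjoint subsamples goes back to [16]. Counting labellings of the whole stream and reducing their number by a coin toss is Yan's idea [21]. Private relabelling is due to Beimel, Nissim, and Stemmer [3], and a score similar to ours is used in [10]. Noisy stopping rules protect test objects in [8, 18]. In Section 4 we handle adaptive streams by hiding internal randomness, as in [7].

We do not obtain a polylogarithmic bound for adaptive streams. Our power of $d$ is larger than those in [18, 21], and our algorithms are not computationally efficient in general.

## 2 Private predictors

An *observation* $(x,y)$ consists of an *object* $x$ in a measurable space $\mathbf X$ and a *label* $y\in\{0,1\}$. Fix a class $\mathcal H$ of measurable functions $\mathbf X\to\{0,1\}$ of VC dimension $d\ge1$. To avoid questions of measurability we take $\mathcal H$ to be countable, and we break ties using a fixed enumeration. All of $\alpha,\beta,\gamma,\delta,\epsilon$ lie in $(0,1)$.

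A *predictor* receives a training sequence $(x_1,y_1),\dots,(x_l,y_l)$ and then, one at a time, test objects $x_{l+1},\dots,x_N$, where $N:=l+T$. Before seeing $x_t$ it chooses a secret function $h_t:\mathbf X\to\{0,1\}$. It then outputs $h_t(x_t)$.

Privacy is defined as in [15]. An adversary chooses all the inputs, seeing the predictions as they are made. At most once it may issue a *challenge*, offering two alternatives for one training observation or one test object. In the latter case the prediction for that object is withheld. Let $P$ and $P'$ be the distributions of the adversary's view when the first and the second alternative, respectively, is used. The predictor is *$(\epsilon,\delta)$-private* if
$$P(E)\le e^\epsilon P'(E)+\delta$$
for every adversary and every event $E$.

For accuracy, suppose the training objects are IID from a distribution $Q$ and are labelled by some $c\in\mathcal H$. The stream of test objects is *oblivious* if it is independent of the predictor's random choices; it may depend on $Q$, $c$, and the training sequence. It is *adaptive* if each object may also depend on the earlier predictions. The predictor is *$(\alpha,\beta)$-accurate* on a class of streams if, for all $Q$, all $c$, and all streams in the class,
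$$\mathbb P\bigl(Q(h_t\ne c)\le\alpha\text{ for all }t\bigr)\ge1-\beta .$$

**Theorem 1.** *Set $\kappa:=\ln(2dT/(\alpha\beta\delta\epsilon))$. There is an $(\epsilon,\delta)$-private predictor that is $(\alpha,\beta)$-accurate on oblivious streams of length $T$ and has*
$$l=O\left(\frac{d^4\kappa^8}{\alpha\epsilon^2}\right).$$
*There is also one that is $(\alpha,\beta)$-accurate on adaptive streams of length $T$ and has*
$$l=O\left(\frac{d^4\kappa^8}{\alpha\epsilon^2}+\frac{d^{5/2}\kappa^5\,T^{1/4}}{\alpha\epsilon}\right).$$

All constants implicit in $O$ are absolute. Notice that obliviousness is assumed only for accuracy. The theorem is proved in Section 4.

### Standard tools

We write $\operatorname{Lap}(b)$ for the distribution with density $e^{-|u|/b}/(2b)$. Besides the usual Chernoff and Hoeffding–Azuma bounds, we use four known facts.

**(F1)** The class $\mathcal H$ has at most $(N+1)^d$ restrictions to $N$ objects (Sauer's lemma).

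**(F2)** For $n$ IID objects from $Q$, with probability at least $1-\beta$ all $f,g\in\mathcal H$ satisfy
$$n\,Q(f\ne g)\le2\,|\{i:f(x_i)\ne g(x_i)\}|+8d\ln(2n+1)+4\ln(4/\beta).$$
This follows from the relative Vapnik–Chervonenkis inequality [4, Theorem 5.1].

**(F3)** Let $\nu_0\sim\operatorname{Lap}(2)$ and $\nu_1,\nu_2,\ldots\sim\operatorname{Lap}(4)$ be independent, and consider the first $t$ with $s_t+\nu_t\ge\theta+\nu_0$. If each number $s_t$ is changed by at most 1, the probability of any event concerning this time changes by a factor of at most $e$ [6, Theorem 3.23].

**(F4)** Privacy parameters add under adaptive composition. Moreover, for any $\lambda>0$, the adaptive composition of $n$ mechanisms that are $(\eta,0)$-private, $\eta\le1$, is $(\eta\sqrt{2n\lambda}+2n\eta^2,\,e^{-\lambda})$-private [6, Section 3.5].

We also need a version of the relabelling method of [3], based on the exponential mechanism [12]. Let $\mathcal G$ be a countable class of functions on $\mathbf X$ with values in an $r$-element set. Let $\ell:\mathcal G\to\{0,1,\dots\}$ be a loss, and let $\eta>0$. A finite sequence of objects divides $\mathcal G$ into *categories* according to the values taken at these objects. *Relabelling at rate $\eta$* draws a category $C$ with probability proportional to $\exp(-\eta\min_C\ell)$ and returns a minimizer of $\ell$ in $C$.

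**Lemma 1.**

*(a) If $\ell$ is changed by at most 1 everywhere, the probability of each category changes by a factor of at most $e^{2\eta}$.*

*(b) If one object is deleted, the probability of each pattern of values at the other objects changes by a factor of at most $r$.*

*(c) If there are $n$ categories, the loss of the returned function exceeds $\min\ell+(\ln n+u)/\eta$ with probability at most $e^{-u}$.*

*Proof.* In (a), each weight and the sum of the weights change by a factor of at most $e^\eta$.In (b), each new category is a union of at most $r$ old ones, and its weight $w$ is the largest of their weights. Their total weight therefore lies in $[w,rw]$. The same relation holds between the normalizing sums.

In (c), each offending category has probability at most $e^{-u}/n$. ∎

## 3 Venn–Abers chains

Our predictor consists of $L$ independent *chains*. We take $L:=1$ for oblivious streams and $L:=\lceil30\lambda^2\sqrt T\rceil$ for adaptive streams, where $\lambda$ is defined below. Set
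$$m:=d\lambda,\qquad J:=6m,\qquad W:=48000\,m,\qquad q:=\frac{\epsilon}{6000\sqrt{LJ\lambda}},\qquad b:=\frac{\sqrt L}{8\lambda}.$$
Let $K$ be the least multiple of 12 such that
$$K\ge96\lambda,\qquad K\ge\frac{36W\lambda}{qb^2}.\tag{1}$$
Finally, let $\lambda$ be the least positive integer for which
$$e^\lambda\ge\frac{100\,LJKN^2}{\beta\delta}.\tag{2}$$
The product $LJK$ is bounded by a polynomial in $d,\lambda,N,1/\epsilon$, so $\lambda=O(\ln(2dN/(\beta\delta\epsilon)))$. We have not tried to optimize the constants.

A chain runs in at most $J$ *stages*. Stage $j$ uses only the inputs with indices in a random set $G_j\subseteq\{1,\dots,N\}$, drawn in advance as follows. Each index is given a random *parity*, even or odd. If this matches the parity of $j$, the index is included in $G_j$ with probability $2q$. Each element of $G_j$ is then given a uniformly random *colour* in $\{1,\dots,K\}$. All these choices are independent. Thus $G_j$ contains each index independently with probability $q$, and $G_j\cap G_{j+1}=\emptyset$.

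Each stage trains $K$ *voters* $f_1,\dots,f_K\in\mathcal H$. Their *score* at $x$ is
$$v(x):=\psi\left(\frac1K\sum_{k=1}^Kf_k(x)\right),\qquad\psi(a):=\min\{1,\max\{0,3a-1\}\}.$$
Let $\mu(x)$ be the number of voters in the minority at $x$. The *disagreement* on a set $I$ of indices is
$$s(I):=\max\bigl\{k\in\{0,1,\dots\}:\ \mu(x_i)\ge k\text{ for at least }kW\text{ indices }i\in I\bigr\}.$$
Replacing one voter, or adding one index to $I$, changes $s(I)$ by at most 1.

We write $\|f-g\|_I$ for the number of $i\in I$ with $f(x_i)\ne g(x_i)$, and abbreviate it to $\|f-g\|_t$ when $I=\{1,\dots,t\}$.

---

**Algorithm 1** Venn–Abers chain

Set $t_0:=l$. Give the objects indexed by $O_1:=G_1\cap[1,l]$ their training labels. For $j=1,\dots,J$:

1. For each colour $k$, let $f_k\in\mathcal H$ minimize the number of errors on the labelled objects of that colour in $O_j$. Draw $\nu_0\sim\operatorname{Lap}(2)$.
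2. For $t=t_{j-1}+1,t_{j-1}+2,\dots$, report the score $v(x_t)$ and draw $\nu_t\sim\operatorname{Lap}(4)$. As soon as
$$s\bigl(G_j\cap(t_{j-1},t]\bigr)+\nu_t\ge K/6+\nu_0,$$
set $t_j:=t$ and end the stage. If $j=J$, report the score 0 from then on.
3. *Refit.* Let $\operatorname{err}_j(g)$ be the number of errors of $g$ on the labelled objects in $O_j$. For pairs in $\mathcal H^2$ define
$$\ell_j(g,g'):=\max\Bigl\{\operatorname{err}_j(g),\ \operatorname{err}_j(g'),\ 600mK-\|g-g'\|_{G_j\cap(t_{j-1},t_j]}\Bigr\}.$$
Apply relabelling at rate 1 to $\mathcal H^2$, $\ell_j$, and the objects indexed by $O_{j+1}:=G_{j+1}\cap[1,t_j]$. Let $(g_j^0,g_j^1)$ be the result.
4. *Select.* Toss a fair coin $S_j\in\{0,1\}$. Label the objects in $O_{j+1}$ by $c_j:=g_j^{S_j}$.

---

Intuitively, a stage ends once the voters have disagreed on many test objects. The refit then looks for two functions that both respect the old labels but give opposite labels to many of the new objects.

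**Remark.** In [21] one test object receives a random label, which all voters must then obey. That object influences every later prediction. Here an object is given to at most one voter per stage, so a commitment has to be carried by a whole block. Independent random labels for a block need not be close to any element of $\mathcal H$. The refit supplies two labellings that are realizable and far apart.

Set $\Delta:=17mK/q$ and $B:=J\Delta$. Since $K=O(\lambda+d\lambda^4/(qL))$ and $1/q=O(\lambda\sqrt{dL}/\epsilon)$,
$$B=O\left(\frac{d^4\lambda^8}{\epsilon^2}+\frac{d^{5/2}\lambda^4\sqrt L}{\epsilon}\right).\tag{3}$$
Let us say that a chain *succeeds* if it never reaches stage $J$ and each of its voters makes at most $B$ errors on the training sequence.

**Proposition 1.** *Fix the objects $x_1,\dots,x_N$, and suppose the training sequence is labelled by $c_0\in\mathcal H$. Then a chain succeeds with probability at least $1-JKNe^{-\lambda}$.*

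*Proof.* We first show that the sets $G_j$ are representative. Fix $j$, two functions $g,g'\in\mathcal H$, and an interval $I$ of indices. Put $Y:=\|g-g'\|_I$ and $X:=\|g-g'\|_{I\cap G_j}$. Since $X$ is binomial, $\mathbb Ee^{-X}\le e^{-qY/2}$ and $\mathbb Ee^{X}\le e^{2qY}$. Except with probability $(K+2)e^{-3m}$, we therefore have
$$qY/2-3m\le X\le2qY+3m\tag{4}$$
and
$$Y>3mK/q\ \Longrightarrow\ \text{every colour occurs among these }X\text{ indices}.\tag{5}$$
By (F1) and (2), there are at most $e^m$ pairs of restrictions of $\mathcal H$ to our objects, and at most $e^m$ intervals. So (4) and (5) hold for all $j,g,g',I$, except with probability $J(K+2)e^{-\lambda}$. Fix sets and colours for which they hold.

Each voter $f$ of stage $j$ agrees with $c_{j-1}$ on one colour of $O_j$. By (5) and (4),
$$\|f-c_{j-1}\|_{t_{j-1}}\le3mK/q,\qquad\operatorname{err}_j(f)\le7mK.\tag{6}$$

By (1), all the noise variables $\nu$ are less than $K/24$ in absolute value, except with probability $J(N+1)e^{-\lambda}$. Suppose stage $j$ ends and its noise variables obey this bound. Then at least $KW/12$ indices in $G_j\cap(t_{j-1},t_j]$ have $\mu\ge K/12$. At each of them, a fraction at least $22/144$ of the ordered pairs of voters disagree. Some pair of voters therefore disagrees on at least $KW/80=600mK$ of these indices, and (6) gives $\min\ell_j\le7mK$.

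Call the $j$th refit *good* if $\ell_j(g_j^0,g_j^1)\le8mK$. By Lemma 1(c) with $u:=m$, all refits that take place are good, except with probability $J(N+2)e^{-\lambda}$. For a good refit, (4) gives
$$\|g_j^0-c_{j-1}\|_{t_{j-1}}\le\Delta,\qquad\|g_j^1-c_{j-1}\|_{t_{j-1}}\le\Delta,\tag{7}$$
$$\|g_j^0-g_j^1\|_{(t_{j-1},t_j]}\ge\frac{592mK-3m}{2q}\ge16\Delta.\tag{8}$$
If all refits are good, (6) and (7) show that every voter makes at most $J\Delta=B$ training errors.

It remains to bound the number of good refits. Let $\mathcal P$ be the set of restrictions of $\mathcal H$ to all $N$ objects, and define
$$\Phi(t,h):=\sum_{g\in\mathcal P}\exp\left(-\frac{\|g-h\|_t}{8\Delta}\right).$$
For $h\in\mathcal H$ we have $1\le\Phi(t,h)\le e^m$. Let $A_j$ be the event that the first $j$ refits take place and are good. It is determined before the coin $S_j$ is tossed. By (7), (8), and Lemma 2 below,
$$\mathbb E\bigl(\Phi(t_j,c_j)1_{A_j}\bigr)\le\tfrac23\,\mathbb E\bigl(\Phi(t_{j-1},c_{j-1})1_{A_{j-1}}\bigr).$$
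Hence $\mathbb P(A_{J-1})\le(2/3)^{5m}e^m\le e^{-\lambda}$. The total probability of failure is at most $J(K+N+5)e^{-\lambda}\le JKNe^{-\lambda}$. ∎

The next lemma says that a good selector exists. We cannot identify it, because $\Phi$ depends on test objects that have not yet arrived, but the inequality is strong enough for a coin toss to suffice.

**Lemma 2.** *Let $t<t'$. Suppose $\|g^0-h\|_t\le\Delta$, $\|g^1-h\|_t\le\Delta$, and $\|g^0-g^1\|_{(t,t']}\ge16\Delta$. Then*
$$\Phi(t',g^0)+\Phi(t',g^1)\le\tfrac43\,\Phi(t,h).$$

*Proof.* Fix $g\in\mathcal P$, and put $a_y:=\|g-g^y\|_{(t,t']}/(8\Delta)$ for $y\in\{0,1\}$. The triangle inequality gives $a_0+a_1\ge2$. Since $(1-e^{-a_0})(1-e^{-a_1})\ge0$, we have $e^{-a_0}+e^{-a_1}\le1+e^{-2}$. Also, $\|g-g^y\|_t\ge\|g-h\|_t-\Delta$. So the contribution of $g$ to the left-hand side is at most $e^{1/8}(1+e^{-2})<4/3$ times its contribution to $\Phi(t,h)$. ∎

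## 4 Private predictors derived from Venn–Abers chains

We turn scores into predictions by adding noise and rounding.

---

**Algorithm 2** Private predictor

Run $L$ independent chains on the same inputs. At step $t$, let $v_1,\dots,v_L$ be their current score functions. Draw independent $\xi_{t,1},\dots,\xi_{t,L}\sim\operatorname{Lap}(b)$, and set $h_t(x):=1$ if and only if
$$\frac1L\sum_{r=1}^L\bigl(v_r(x)+\xi_{t,r}\bigr)>\frac12 .$$

---

**Proposition 2.** *Algorithm 2 is $(\epsilon,\delta)$-private. More precisely, for each $i\in\{1,\dots,N\}$ it is $(\epsilon,\delta/N)$-private against adversaries whose challenge is the $i$th input.*

Intuitively, a stage that uses the challenge has bounded privacy loss, and each stage uses it with probability only $q$. The proof combines amplification by sampling [9] with concurrent composition [11, 19]. We argue directly, since our stages pass secret labels to one another.

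*Proof.* The second statement implies the first. Indeed, split an event according to the position of the challenge and add the $N$ inequalities; views without a challenge have the same probability in both runs.

So fix $i$ and, without loss of generality, a deterministic adversary. Besides the two runs $P$ and $P'$, consider the run $P_0$ in which $i$ is deleted from every set $G_j$ of every chain. We compare $P$ with $P_0$; the same argument applies to $P'$.

*The record of a run.* We enlarge the adversary's view to a *record*, which lists the following entries one at a time, in order of occurrence:

- at the outset, the parity of $i$ in each chain;
- the parities, memberships, and colours of each index $t\ne i$, just after $x_t$ is submitted;
- the noisy scores $v_r(x_t)+\xi_{t,r}$ for $t\ne i$;
- all decisions to continue or end a stage;
- for each refit, the values of $(g_j^0,g_j^1)$ on $O_{j+1}\setminus\{i\}$, and the coin $S_j$.

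The record determines the view and the inputs. Under $P_0$ it also determines the voters and the losses $\ell_j$, and its distribution does not depend on which alternative is used.

*The likelihood ratio.* Call a stage of a chain *exposed* if its parity is that of $i$. For an exposed stage $j$, three things are hidden: whether $i\in G_j$, its colour, and the values given to $x_i$ by refit $j-1$. These affect only refit $j-1$, the scores and decisions of stage $j$, and refit $j$. Consecutive stages are never both exposed, so these groups of entries are disjoint for different exposed stages.

Summing over the hidden variables, we find that the likelihood ratio of any initial part of the record is
$$R=\frac{dP}{dP_0}=\prod_\sigma\bigl(1+2q(\rho_\sigma-1)\bigr).\tag{9}$$
Here $\sigma$ ranges over the at most $LJ$ exposed stages, and $\rho_\sigma$ is the likelihood ratio for the run in which $i$ is used by stage $\sigma$ alone. As the record grows, each $\rho_\sigma$ is a nonnegative $P_0$-martingale starting at 1. Each entry changes at most one of them.

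*One exposed stage.* Given its hidden colour and label, the input $i$ either changes at most one voter or adds one new test object. So it changes every disagreement and the loss $\ell_j$ by at most 1. The contributions to $\rho_\sigma$ are then bounded as follows:

- refit $j-1$, summed over the hidden values, contributes at most 4, by Lemma 1(b);
- the decisions contribute at most $e$, by (F3);
- refit $j$ contributes at most $e^2$, by Lemma 1(a).

Therefore
$$\rho_\sigma\le4e^3\max_{k,y}U_{\sigma,k,y},\tag{10}$$
where $U_{\sigma,k,y}$ is the likelihood ratio of the noisy scores of the stage when $x_i$ has colour $k$ and label $y$. (It equals 1 if $x_i$ arrives after the stage begins.)

Call a test object of this stage, other than $x_i$, *contested* if $\mu\ge K/4$ for the voters of $P_0$. Changing one voter leaves the score of an uncontested object unchanged, and changes any score by at most $3/K$. Thus $\ln U_{\sigma,k,y}$ moves only at contested objects. Its increments are at most $a:=3/(Kb)$ in absolute value, and their conditional means under $P_0$ are nonpositive by Jensen's inequality.

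Put $M:=\lceil KW/q\rceil$. If all the variables $\nu$ of the stage are less than $K/24$ in absolute value, the stage continues only while its disagreement is below $K/4$. In that case at most $KW/4$ of its contested objects belong to $G_j$. But each contested object belongs to $G_j$ with probability $q$, independently of the past. By the Chernoff bound, the $P_0$-probability of more than $M$ contested objects is at most
$$(N+1)e^{-\lambda}+e^{-KW/8}\le(N+2)e^{-\lambda}.$$

By (1), $2Ma^2\le1/\lambda$; in particular, $a\le1$. By the maximal Hoeffding–Azuma inequality, $\ln U_{\sigma,k,y}$ exceeds 1 during the first $M$ contested objects with $P_0$-probability at most $e^{-\lambda}$.

Let $\tau_1$ be the first moment at which some $U_{\sigma,k,y}$ exceeds $e$. We have shown that
$$P_0(\tau_1<\infty)\le LJ(N+2+2K)e^{-\lambda}.$$
By (10), every $\rho_\sigma$ is at most $4e^5<600$ up to and including $\tau_1$.

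*All stages together.* Stop all processes at $\tau_1$. For $\theta\in\mathbb R$, let $\varphi$ be the affine function agreeing with $\rho\mapsto e^{\theta(\rho-1)}$ at 0 and 600. It dominates this exponential on $[0,600]$, and $\varphi(1)\le e^{600^2\theta^2/8}$ by Hoeffding's lemma. The product $\prod_\sigma\varphi(\rho_\sigma)$ is a positive martingale, because only one factor changes at a time.

Let $\tau_2$ be the first moment at which
$$\Bigl|\sum_\sigma(\rho_\sigma-1)\Bigr|>600\sqrt{LJ\lambda}.$$
Ville's inequality, optimized over $\theta$ of each sign, gives $P_0(\tau_2<\infty)\le2e^{-2\lambda}$. So $\tau:=\min(\tau_1,\tau_2)$ satisfies
$$P_0(\tau<\infty)\le\delta_0:=3LJKNe^{-\lambda}.$$

Recall that $|\ln(1+u)-u|\le u^2$ for $|u|\le1/2$. Up to and including $\tau$, (9) therefore gives
$$|\ln R|\le2q\cdot1200\sqrt{LJ\lambda}+LJ(1200q)^2\le\epsilon/2.$$
In particular, $P(\tau<\infty)\le e^{\epsilon/2}\delta_0$. For every event $E$ it follows that
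$$P(E)\le e^{\epsilon/2}P_0(E)+2\delta_0,\qquad P_0(E)\le e^{\epsilon/2}P(E)+\delta_0.$$
Combining the first inequality for $P$ with the second for $P'$ gives $P(E)\le e^\epsilon P'(E)+4\delta_0$. By (2), $4\delta_0\le\delta/N$. ∎

We state the accuracy of Algorithm 2 in terms of numbers of errors, since in Section 5 most of the training objects will be adversarial.

**Proposition 3.** *Fix a training sequence labelled by an element of $\mathcal H$, and let $L$ correspond to the type of the stream. With probability at least $1-\beta$, all chains succeed and, for all $t$ and all $x\in\mathbf X$, at least $1/6$ of the $LK$ current voters agree with $h_t(x)$.*

*Proof.* For an oblivious stream, Proposition 1 bounds the probability of failure directly.

Now let the stream be adaptive, and fix any randomness of the adversary. Call the random choices of Algorithm 1 the *seed* of a chain; the seed does not include the variables $\xi$. The scores of a chain are determined by its seed and the inputs. So, for given inputs, changing one seed changes the average score $\bar v(x_t)$ by at most $1/L$.

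The prediction at step $t$ is a function of the $L$ numbers $\bar v(x_t)+\xi_{t,r}$. Each of them is $(\eta,0)$-private with respect to the seeds, where $\eta:=1/(Lb)$. Our choice of $L$ gives $LT\eta^2\le64/(900\lambda^2)$. By (F4), the whole stream is a $(1,e^{-\lambda})$-private function of the seeds.

Consider the stream obtained when the seed $\omega$ of one chain is replaced by an independent copy. This stream is independent of $\omega$. By Proposition 1, a chain with seed $\omega$ fails on it with probability at most $JKNe^{-\lambda}$. Apply the privacy inequality, conditionally on all the seeds, to the set of streams on which $\omega$ fails. We find that $\omega$ fails on the actual stream with probability at most $(eJKN+1)e^{-\lambda}$.

For either type of stream, $\theta:=1/(2b\sqrt L)$ satisfies
$$\mathbb E\exp\Bigl(\pm\theta\sum_r\xi_{t,r}\Bigr)=\Bigl(1-\frac1{4L}\Bigr)^{-L}\le\frac43.$$
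So the average noise is less than $1/4$ in absolute value at every step, except with probability $3Te^{-\lambda}$. On this event $h_t(x)=1$ implies $\bar v(x)>1/4$. Since $\psi(a)\le3a/2$, more than $1/6$ of the voters then vote 1. The case $h_t(x)=0$ is symmetric.

By (2), the exceptional probabilities, summed over the chains, total at most $\beta$. ∎

*Proof of Theorem 1.* Run Algorithm 2 with $\beta/2$ in place of $\beta$. Privacy is Proposition 2. By Proposition 3 and (F2), with probability at least $1-\beta$ every voter $f$ has $Q(f\ne c)=O(B/l)$, and $Q(h_t\ne c)$ is at most six times the largest of these numbers. So it suffices for $l$ to be a large constant multiple of $B/\alpha$. For the stated values of $l$ we have $\lambda=O(\kappa)$, and (3) completes the proof. ∎

## 5 Everlasting predictors

We now let the stream be infinite, and require privacy for each of its finite initial parts. Following [18], let us call the stream *$\gamma$-genuine* if each test object, independently with probability $\gamma$, is a fresh draw from $Q$. The other objects are chosen by an adversary that sees all earlier inputs. In the adaptive case, which is the one considered in [18], it also sees the earlier predictions.

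**Theorem 2.** *There is an $(\epsilon,\delta)$-private predictor that is $(\alpha,\beta)$-accurate on infinite oblivious $\gamma$-genuine streams and has*
$$l=\tilde O\left(\frac{d^4}{\alpha\epsilon^2}\right).$$
*There is also one that is $(\alpha,\beta)$-accurate on infinite adaptive $\gamma$-genuine streams and has*
$$l=\tilde O\left(\frac{d^4}{\alpha\epsilon^2}+\frac{d^{10/3}}{\alpha^{4/3}\epsilon^{5/3}\gamma^{1/3}}\right).$$
*Here $\tilde O$ hides at most the eighth power of $\ln(2d/(\alpha\beta\gamma\delta\epsilon))$.*

As in [15, 18], the test objects of one epoch supply the training sequence for the next. The gain is that Algorithm 2 can afford a long wait for genuine objects.

*Proof.* Put $l_0:=l$ and $l_k:=\lceil2\cdot16^kl/\gamma\rceil$ for $k\ge1$. For $k\ge0$, put
$$T_k:=\lceil20l_{k+1}/\epsilon\rceil,\qquad N_k:=l_k+T_k,\qquad\delta_k:=\delta/2^{k+2},\qquad\beta_k:=\beta/2^{k+4}.$$
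Let $Z_0$ be the training sequence and $c^{(0)}:=c$. Epoch $k$ runs Algorithm 2 on $Z_k$ for $T_k$ steps, with parameters $\epsilon/2$, $\delta_k$, and $\beta_k$. At its end we sample $l_{k+1}$ of its test objects without replacement. We apply relabelling at rate $\epsilon/4$ to these objects and the class $\mathcal H$, the loss being the number of errors on $Z_k$. Let $c^{(k+1)}$ be the result, and let $Z_{k+1}$ be the sample labelled by it.

*Privacy.* By Proposition 2 and Lemma 1(a), the part of the view from epoch $k$ onwards is $(\epsilon,\delta_k/N_k)$-private with respect to any given observation of $Z_k$. For $k=0$ this covers challenges in the training sequence.

Now let the challenge be at a given position in epoch $k$, and condition on everything before that epoch. The view during the epoch is $(\epsilon/2,\delta_k/N_k)$-private. Condition on this view as well. The two lists of test objects of the epoch are then fixed and differ in at most one place.

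Put $\delta':=\delta_{k+1}/N_{k+1}$, and let $E$ be an event concerning the later epochs. Consider two samples that differ in one object. By two applications of Lemma 1(b), the distributions of the labels of the other objects differ by a factor of at most 4. Given those labels, the two versions of $Z_{k+1}$ differ in one observation. So the two probabilities of $E$ satisfy $u\le4eu'+\delta'$.

Let $u$ and $u'$ now be the probabilities of $E$ in the two runs given that the challenge is sampled, and let $w$ be their common value given that it is not. Replacing the challenge by a random unsampled object couples the sampled case with the unsampled one. Hence $u\le4e\min(u',w)+\delta'$. The challenge is sampled with probability $p\le\epsilon/20$, and $\min(u',w)\le P'(E)$. Therefore
$$P(E)-P'(E)=p(u-u')\le p(4e-1)P'(E)+\delta'\le\tfrac\epsilon2P'(E)+\delta'.$$
By composition, this position is $(\epsilon,\ \delta_k/N_k+\delta_{k+1}/N_{k+1})$-private. The second parameters, summed over all positions, total at most $2\sum_k\delta_k\le\delta$. As in Proposition 2, the predictor is $(\epsilon,\delta)$-private.

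*Accuracy.* We may generate the genuine positions, the genuine objects, and the sampled positions independently in advance. So, given their number, the genuine objects in $Z_k$ are IID from $Q$. There are $l$ of them for $k=0$. For $k\ge1$ there are at least $16^kl$, except with probability $\exp(-16^kl/4)\le\beta_k$.

Let $B_k$ be the value of $B$ in epoch $k$. Except with probability $3\beta_k$, three further statements hold. First, (F2) holds for the genuine objects of $Z_k$. Second, the conclusion of Proposition 3 holds. Third, by Lemma 1(c), $c^{(k+1)}$ makes at most
$$\frac4\epsilon\Bigl(d\ln(l_{k+1}+1)+\ln\frac1{\beta_k}\Bigr)=O(B_k)$$
errors on $Z_k$. Together they give, for every step $t$ of epoch $k$,
$$Q(h_t\ne c^{(k)})+Q(c^{(k+1)}\ne c^{(k)})=O\left(\frac{B_k}{16^kl}\right).$$

Put $\kappa:=\ln(2dl/(\beta\gamma\delta\epsilon))$. In epoch $k$ we have $\lambda=O((k+1)\kappa)$ and $T_k=O(16^kl/(\epsilon\gamma))$. By (3), $B_k=O((k+1)^82^kB_*)$, where
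$$B_*:=\frac{d^4\kappa^8}{\epsilon^2}+\frac{d^{5/2}\kappa^5}{\epsilon}\left(\frac l{\epsilon\gamma}\right)^{1/4}$$
and the second term is omitted for oblivious streams. Summing over the epochs, we obtain $Q(h_t\ne c)=O(B_*/l)$ for all $t$, except with probability $4\sum_k\beta_k\le\beta$. The stated values of $l$ make this error at most $\alpha$. ∎

## 6 Conclusion

This paper has shown that, for every class of finite VC dimension, the test objects of an oblivious adversarial stream can be protected with a training sequence polylogarithmic in the length of the stream. The same construction gives everlasting predictors whose training sequence grows more slowly than $1/\gamma$, even against adaptive poisoning.

The main question left open is whether the powers $T^{1/4}$ and $\gamma^{-1/3}$ for adaptive streams can be replaced by logarithms while keeping the test objects private. Proposition 1 does not extend as it stands: an adversary that learns the selectors can send its later objects to whichever fit was chosen.
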